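# A short stability proof for least-squares tangential interpolation of stable MIMO systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jonas and Bamieh reduce Multi-Input, Multi-Output (MIMO) systems by barycentric tangential interpolation, with weights that minimize a proxy for the $L_2$ error. Their main theorem states that, when a certain Gram matrix is invertible, a stable system has a stable reduced model, whose state matrix has no eigenvalues in the open right half-plane and only uncontrollable ones on the imaginary axis. We derive the whole theorem from one energy identity, which follows from the orthogonality of the least-squares residual. The proof needs no formula for the weights, no projected realization, and no Jordan form. For a stable system, it also shows that the reduced transfer function is stable, interpolates the data, and is the same for every minimizer, even when the Gram matrix is singular.

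## I. Introduction

Rational interpolation produces reduced-order models from a few values of a transfer function, as in the Loewner framework [2] and the AAA algorithm [3]. An interpolant of a stable system need not be stable, however. Jonas and Bamieh [1] obtain stability by choosing the weights of a barycentric interpolant to minimize a linearized error over the whole frequency axis. Assuming that a Gram matrix is invertible, they prove that the reduced model of a stable MIMO system is stable [1, Theorem 6]. That theorem is the subject of this paper.

The proof in [1], the only one we know for the MIMO statement, passes through a Gramian-weighted projection. It constructs two cascade realizations, removes their hidden modes, solves for the weights, and rewrites the reduced state matrix as a projection of the original one. A projected Lyapunov equation then locates the eigenvalues, and a Jordan basis handles those on the imaginary axis. The closest earlier result is due to Gugercin [4], who obtained stable models from such a projection for single-input or single-output systems. Stability-preserving projections are discussed more generally in [5].

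Our argument works with the least-squares problem directly, and draws on three existing ideas. First, divided differences of the transfer function can replace a realization. This underlies the Loewner framework, and Gosea, Gugercin, and Beattie [6] used it for a quadrature-based version of [4]. Second, minimizing an equation error can enforce stability. In discrete time this appears in the work of Mullis and Roberts [7], and Vaidyanathan, Tuqan, and Kirac [8] deduce the minimum phase property of linear prediction directly from the orthogonality principle. Third, a Lyapunov equation can be integrated even when its solution is only semidefinite, a classical observation (see [9]). We do not invoke any theorem from these works or from [1].

Combining these ideas gives:

- A self-contained proof of [1, Theorem 6], consisting of a two-line algebraic identity and an energy balance (Lemma 1 and Theorem 1).
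- For stable input systems, stability, interpolation, and uniqueness of the reduced transfer function without the invertibility assumption (Theorem 1 and Corollary 1).
- A short proof of the companion result [1, Theorem 7] on monotonicity and exact recovery (Theorem 2).

Section II sets up the problem and describes the results. Section III derives the state equations, and Section IV proves the theorems. Section V gives two examples that mark the limits of the eigenvalue statement.

## II. Problem formulation and main results

We keep the notation of [1] where possible. A proper rational matrix is called *stable* if all its poles have negative real part.

**Notation 1.** Let $G(s)=C(sI-A)^{-1}B+D$ be a $p\times q$ system, where $A$ has no eigenvalues on the imaginary axis. The state dimension of a minimal realization of $G$ is $n_{\min}$.

**Notation 2.** Let $\omega_1,\dots,\omega_\ell$ be real, let $U_k\in\mathbb C^{p\times r_k}$, and put $r=\sum_k r_k$. Define

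$$
\mathcal A:=\operatorname{diag}(j\omega_1I_{r_1},\dots,j\omega_\ell I_{r_\ell}),\qquad
\begin{bmatrix}\mathcal B_M&\mathcal B_N\end{bmatrix}:=
\begin{bmatrix}U_1^*&U_1^*G(j\omega_1)\\ \vdots&\vdots\\ U_\ell^*&U_\ell^*G(j\omega_\ell)\end{bmatrix}.
$$

In [1], $U_k$ comes from a truncated SVD of $G(j\omega_k)$, so that $U_k^*G(j\omega_k)=\Sigma_kV_k^*$. Here it may be arbitrary.

For a weight matrix $\mathbb W\in\mathbb C^{p\times r}$, the reduced model is $R:=M^{-1}N$, where

$$
M(s):=I+\mathbb W(sI-\mathcal A)^{-1}\mathcal B_M,\qquad
N(s):=D+\mathbb W(sI-\mathcal A)^{-1}\mathcal B_N. \tag{1}
$$

Since $M(\infty)=I$, this defines a proper rational matrix. Its state and input matrices, as Lemma 1 confirms, are

$$
A_r:=\mathcal A-\mathcal B_M\mathbb W,\qquad B_r:=\mathcal B_N-\mathcal B_MD.
$$

Write $|\cdot|$ for the Frobenius norm and $\|Y\|_2^2:=\frac1{2\pi}\int_{-\infty}^\infty|Y(j\omega)|^2\,d\omega$. The weights are chosen as follows.

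**Problem 1.** Minimize $\gamma(\mathbb W):=\|E\|_2^2$ over $\mathbb W$, where $E:=N-MG$.

To state the hypothesis used in [1], let $\theta(s):=(sI-A)^{-1}B$ and

$$
\mathcal C:=\begin{bmatrix}U_1^*C(j\omega_1I-A)^{-1}\\ \vdots\\ U_\ell^*C(j\omega_\ell I-A)^{-1}\end{bmatrix},\qquad
\Theta:=\frac1{2\pi}\int_{-\infty}^\infty\theta(j\omega)\theta(j\omega)^*\,d\omega .
$$

**Assumption 1.** $\det(\mathcal C\Theta\mathcal C^*)\ne0$.

For stable $G$ and optimal $\mathbb W$, and under Assumption 1, [1, Theorem 6] makes three assertions:

- $R$ is stable, and hence *regular*, meaning finite at every $j\omega_k$.
- The imaginary eigenvalues of $A_r$ are uncontrollable and are not poles of $R$.
- All eigenvalues of $A_r$ lie in the closed left half-plane.

These are contained in parts (a), (b), and (c) of Theorem 1 below. Only the third requires Assumption 1.

## III. State space realizations

For any $p\times q$ rational matrix $Y$, define

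$$
\Lambda Y:=(sI-\mathcal A)^{-1}(\mathcal B_N-\mathcal B_MY),
\qquad\text{with block rows}\quad
\frac{U_k^*\big(G(j\omega_k)-Y(s)\big)}{s-j\omega_k}. \tag{2}
$$

We apply this to the original and the reduced system, setting

$$
F:=\Lambda G,\qquad X:=\Lambda R .
$$

The two results obey the same state equation, except that $F$ is forced by the residual $E$.

**Lemma 1.** For every $\mathbb W$,

$$
E=\mathbb WF-(G-D),\qquad (sI-A_r)F=B_r+\mathcal B_ME, \tag{3}
$$

$$
R=D+\mathbb WX,\qquad (sI-A_r)X=B_r. \tag{4}
$$

*Proof.* By (1) and (2),

$$
\begin{aligned}
N-MY&=D+\mathbb W\Lambda Y-Y,\\
(sI-A_r)\Lambda Y&=\mathcal B_N-\mathcal B_MY+\mathcal B_M\mathbb W\Lambda Y=B_r+\mathcal B_M(N-MY).
\end{aligned}
$$

Take $Y=G$ for (3). Take $Y=R$, for which $N-MR=0$, for (4). ∎

When $Y=G$, the numerator in (2) vanishes at $j\omega_k$. Thus $F$ is strictly proper and its poles are among those of $G$. By (3), the same is true of $E$.

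The resolvent identity

$$
(j\omega_kI-A)^{-1}-(sI-A)^{-1}=(s-j\omega_k)(j\omega_kI-A)^{-1}(sI-A)^{-1}
$$

gives

$$
F=\mathcal C\,\theta. \tag{5}
$$

Hence $\mathcal C\Theta\mathcal C^*$ is the Gram matrix of the rows of $F$. Assumption 1 therefore says that *the rows of $F$ are linearly independent over $\mathbb C$*, and we use it only in this form.

## IV. Weight optimization

Let $\mathcal S$ be the complex span of the rows of $F$, which does not depend on $\mathbb W$. By the first equation in (3), Problem 1 asks for the point of $\mathcal S$ nearest to each row of $G-D$. Orthogonal projection solves this problem. Minimizers therefore exist, they all give the same product $\mathbb WF$, and for each of them

$$
\text{every row of }E\text{ is orthogonal to every row of }F. \tag{6}
$$

Under Assumption 1 the minimizer is unique, so it is the one used in [1].

### A. Stability and regularity

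Property (6) says that the forcing term in (3) contributes nothing to the total energy balance of $F$. This bounds the unforced response $X$.

**Theorem 1.** Let $G$ be stable, and let $\mathbb W$ be any minimizer in Problem 1.

(a) The system $X=(sI-A_r)^{-1}B_r$ is stable, and $\|KX\|_2\le\|KF\|_2$ for every constant matrix $K$ with $r$ columns. In particular, $R$ is stable and regular.

(b) Every eigenvalue $\lambda$ of $A_r$ with $\operatorname{Re}\lambda\ge0$ is uncontrollable and is not a pole of $R$. Indeed, $w^*B_r=0$ whenever $w^*A_r=\lambda w^*$.

(c) If Assumption 1 also holds, then every eigenvalue of $A_r$ lies in the closed left half-plane.

*Proof.* Let $f(t)$ and $\varepsilon(t)$ be the impulse responses of $F$ and $E$. They decay exponentially because $G$ is stable. By (3), (6), and Parseval's identity,

$$
\dot f=A_rf+\mathcal B_M\varepsilon,\qquad f(0)=B_r,\qquad \int_0^\infty\varepsilon f^*\,dt=0 .
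$$

Write $\langle a,b\rangle:=\int_0^\infty\operatorname{tr}(ab^*)\,dt$ and $\|a\|_2^2:=\langle a,a\rangle$. For every constant matrix $L$ with $r$ columns we have $\langle L\mathcal B_M\varepsilon,Lf\rangle=0$, and so

$$
2\operatorname{Re}\langle LA_rf,Lf\rangle
=2\operatorname{Re}\langle L\dot f,Lf\rangle
=\int_0^\infty\frac{d}{dt}|Lf|^2\,dt
=-|LB_r|^2. \tag{7}
$$

For $L=Ke^{A_r\tau}$, the left side is $\frac{d}{d\tau}\|Ke^{A_r\tau}f\|_2^2$. Integrating over $0\le\tau\le T$ gives the energy identity

$$
\boxed{\;\|Ke^{A_rT}f\|_2^2+\int_0^T|Ke^{A_r\tau}B_r|^2\,d\tau=\|Kf\|_2^2 .\;} \tag{8}
$$

Both terms on the left are nonnegative, so each is bounded by the right side for all $T\ge0$.

(a) With $K=I$, the bound on the second term shows that the impulse response $e^{A_r\tau}B_r$ of $X$ is square integrable. Since $X$ is rational, it is stable, and so is $R=D+\mathbb WX$. For general $K$, the same bound gives $\|KX\|_2\le\|KF\|_2$.

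(b) By (a), $\lambda$ is not a pole of $R$ or of $w^*X=w^*B_r/(s-\lambda)$. Hence $w^*B_r=0$.

(c) Under Assumption 1, $L\mapsto\|Lf\|_2$ is a norm on $\mathbb C^{r\times r}$. With $K=I$, the bound on the first term shows that $e^{A_rT}$ is bounded for $T\ge0$. Hence no eigenvalue of $A_r$ has positive real part. ∎

This completes the proof of [1, Theorem 6]. Part (a) has two further consequences.

**Corollary 1.** Let $G$ be stable. Whether or not Assumption 1 holds, all minimizers in Problem 1 give the same transfer function $R$, and

$$
U_k^*R(j\omega_k)=U_k^*G(j\omega_k),\qquad k=1,\dots,\ell .
$$

*Proof.* Since $X=\Lambda R$ is finite at $j\omega_k$, the numerator in (2) with $Y=R$ vanishes there. This is the interpolation condition.

Let $\widetilde{\mathbb W}$ be a second minimizer, with factors $\widetilde M,\widetilde N$ in (1), and put $K=\widetilde{\mathbb W}-\mathbb W$. Then $KF=0$, so $KX=0$ by Theorem 1(a). Therefore

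$$
\widetilde N-\widetilde MR=D+\widetilde{\mathbb W}X-R=KX=0,
$$

and $\widetilde M^{-1}\widetilde N=R$. ∎

**Remark 1 (Relation to [1]).** Equation (7) is the Lyapunov equation for $\mathcal C\Theta\mathcal C^*$ found in [1], tested against $L$. The simplification lies in how it is reached and how it is used.

In [1] it is reached through the cascade realizations of Theorems 2 and 4, the weight formula of Theorem 5, the projection formula of Lemma 1, and the Lyapunov equation of $G$. Here (3), (4), and (6) replace that chain. The equation is then used in [1] one eigenvalue at a time, which requires a positive definite Gram matrix and, on the imaginary axis, semisimplicity and a Jordan basis. Identity (8) excludes poles from the whole closed right half-plane at once and needs none of these.

Corollary 1 also removes the side conditions for interpolation in [1]. That paper requires either weight blocks of full column rank [1, Theorem 1] or that $j\omega_k$ not be an eigenvalue of $A_r$ [1, Remark 1].

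### B. Performance across iterations

The algorithm of [1] starts with no data. Each iteration adds frequencies or appends columns to existing matrices $U_k$. Let $\gamma^{+(i)}$ be the minimum in Problem 1 after $i$ iterations. The description of the weights by projection also yields [1, Theorem 7 and Corollary 2].

**Theorem 2.** Let $G$ be as in Notation 1, not necessarily stable. Then $\gamma^{+(0)}=\|G-D\|_2^2$ and $\gamma^{+(i+1)}\le\gamma^{+(i)}$. If $\dim\mathcal S=n_{\min}$ at iteration $i$, then $\gamma^{+(i)}=0$ and $R=G$ for every minimizer. This applies in particular when Assumption 1 holds and $r=n_{\min}$.

*Proof.* The minimum is the sum of the squared distances from the rows of $G-D$ to $\mathcal S$. Initially $\mathcal S=\{0\}$, and each iteration only adds rows to $F$. This proves the first two claims.

Since $F$ depends only on the transfer function and the data, we may use a minimal realization in (5). The rows of $F=\mathcal C\theta$ and of $G-D=C\theta$ then lie in the span of the $n_{\min}$ rows of $\theta$. If $\dim\mathcal S=n_{\min}$, that span equals $\mathcal S$. Hence $E=0$ and $R-G=M^{-1}E=0$. Finally, Assumption 1 means that $\dim\mathcal S=r$. ∎

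## V. Examples

Two scalar examples show that the closed half-plane in Theorem 1(c) cannot be replaced by the open one, and that Assumption 1 cannot be dropped from that part. In both, every $U_k=1$.

**Example 1.** Let $G(s)=1+s/(s+1)^2$, with the single frequency $\omega_1=0$. Then $F=-1/(s+1)^2\neq0$, so Assumption 1 holds. Since $G-D=-sF$ and $|F(j\omega)|$ is even in $\omega$, the functions $G-D$ and $F$ are orthogonal. Thus $\mathbb W=0$, $A_r=B_r=0$, and $R=1$.

The state matrix has an imaginary eigenvalue at the interpolation point itself, and the weight is zero. Neither side condition in Remark 1 holds, but Corollary 1 applies.

**Example 2.** Let $G(s)=1/(s+1)$, with $\omega_1=1$ and $\omega_2=-1$. The rows of $F$ are $G/(1+j)$ and $G/(1-j)$, so Assumption 1 fails. For every real $a$, the weights

$$
\mathbb W=\tfrac12\begin{bmatrix}(1+j)(1+ja)&(1-j)(1-ja)\end{bmatrix}
$$

satisfy $\mathbb WF=G$. They are therefore optimal and give $R=G$. The matrix $A_r$ has trace $a-1$ and determinant $-a$, so its eigenvalues are $-1$ and $a$. For $a>0$ it has an unstable eigenvalue, which is uncontrollable by Theorem 1(b).

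## VI. Discussion and conclusion

For a stable input system, the optimal weights make the quotients (2) of the reduced model no larger in $L_2$ than those of the original. The identity (8) behind this comparison gives every assertion of the Jonas–Bamieh stability theorem, together with interpolation and uniqueness of the reduced transfer function. Invertibility of the Gram matrix serves only to make the weights unique and to keep the uncontrollable modes out of the open right half-plane.

These statements concern exact arithmetic. Rounding can make a hidden unstable mode, such as that of Example 2, controllable, so the conditioning test in the algorithm of [1] remains useful in practice.
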